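# Asynchronous Distributed Averaging: Sharp Worst-Case Error Bounds on Symmetric Networks with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging that runs on delayed values reaches an agreement, but in general not on the average. This paper bounds the error for every bounded delay sequence, with no statistical assumption. For a connected $n$-node network with fixed symmetric weights $a_{ij}$, positive diagonal, and delays of at most $D$ steps, put $\delta=D\max_i(1-a_{ii})$. The error is at most $C\delta\sqrt S\,\|x(0)\|_\infty$, where $C$ is absolute and $S\le\ln n$ counts the time scales of the network. If the diagonal elements are identical and $\delta\sqrt{\ln n}$ is below an absolute constant, the worst error per unit standard deviation of the initial values has exact order $\delta\sqrt S$ on every topology. On walk-regular networks, which include the vertex-transitive ones, the worst error for initial values in $[-1,1]$ has exact order $\min\{1,\delta\sqrt N\}$, where $N$ is the number of dyadic intervals that meet the Laplacian spectrum. On a large ring with weights $1/3$, one-step delays can take binary values with average near $0$ to an agreement near $1$, although the same network has zero expected error under i.i.d. delays.

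*Keywords:* Distributed averaging; Time-varying delays; Worst-case error; Entropy; Laplacian spectrum.

## 1. Introduction

Let $n\ge2$ nodes communicate over a connected undirected graph, and let node $i$ start from a value $x_i(0)$. The goal of distributed averaging is for every node to learn $\bar x=\frac1n\sum_i x_i(0)$. The standard method iterates $x(k+1)=Ax(k)$ with a doubly stochastic matrix $A$. If the nodes use the values they have already received instead of waiting for fresh ones, they still agree on a number $x^\star$ [1], [2]. However, $x^\star$ then depends on the timing of the messages [3].

Exactness can be restored with link variables or running sums [4], [5]. Lee [6] asked instead how much accuracy is lost when the iteration is left as it is. For i.i.d. delays with one law on all links, that paper bounds $|\mathbb E[x^\star-\bar x]|$ through the diagonal of $A$ and the largest absolute initial value. It also shows that this bias vanishes when the diagonal elements are identical. Mean square errors are known for randomized schemes whose updates are independent in time [7], [8], and $x^\star$ is known explicitly for constant delays [9]. For deterministic time-varying systems there are convergence rates [10] and lower bounds on the weight of each node in $x^\star$ [11]. To my knowledge, the order of the largest error that time-varying delays can cause has not been determined, even for a ring.

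This paper studies that error for symmetric $A$ with positive diagonal and delays of at most $D$ steps. With $\delta=D\max_i(1-a_{ii})$, Theorem 1 gives, for every topology and every delay sequence,
$$|x^\star-\bar x|\le C\delta\sqrt S\,\|x(0)\|_\infty\le C\delta\sqrt{\ln n}\,\|x(0)\|_\infty .$$
Here $S$ is a quantity attached to the delay-free network. The second bound involves neither the spectral gap nor the smallest link weight. For identical diagonal elements and small $\delta\sqrt{\ln n}$, Theorems 1 and 2 show that $\delta\sqrt S$ is the exact order of the worst error relative to the initial standard deviation, network by network. Theorem 3 determines the order of the worst error on walk-regular networks for all $\delta$, and shows when the output can be completely wrong. Section 4 gives examples and shows that symmetry cannot be weakened to double stochasticity.

## 2. Preliminaries

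**Notation:** Inner products and norms are normalized: $\langle f,h\rangle=\frac1n\sum_if_ih_i$, $\|f\|=\langle f,f\rangle^{1/2}$ and $\|f\|_1=\langle\underline1,|f|\rangle$, where $\underline1$ is the all-ones vector. Absolute values, signs, maxima, inequalities and products of vectors are entrywise. The matrix $A^{\rm off}$ is $A$ with its diagonal set to zero. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

As in the switched system of [6], every node updates at every step:
$$x_i(k+1)=a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j(\tau_{ij}(k)),\qquad k\ge0,\tag{1}$$
with $x(k)=x(0)$ for $k<0$. The next two assumptions are in force everywhere except in Proposition 1.

**Assumption 1.** The matrix $A$ is symmetric, stochastic and irreducible, and its diagonal is positive.

**Assumption 2.** The time stamps satisfy $k-D\le\tau_{ij}(k)\le k$ for an integer $D\ge1$. They are otherwise arbitrary, so they may depend on the states and may be out of order.

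In the notation of [6], $D=q-1$. For an irreducible stochastic matrix with positive diagonal and bounded delays, all $x_i(k)$ converge to a common limit $x^\star$ [1, Sec. 7.3], [2]. Define the worst-case errors
$$e_\infty=\sup\frac{|x^\star-\bar x|}{\|x(0)\|_\infty},\qquad e_2=\sup\frac{|x^\star-\bar x|}{\|x(0)-\bar x\underline1\|},$$
where the suprema run over nonconstant $x(0)$ and all time stamps. Clearly $e_\infty\le\min\{2,e_2\}$.

Put
$$\varepsilon=\max_i(1-a_{ii}),\qquad\delta=D\varepsilon,\qquad L=I-A .$$
The eigenvalues of $L$ lie in $[0,2\varepsilon]$. The disagreement of a vector $f$ is
$$\Phi(f)=\langle f,Lf\rangle=\frac1{2n}\sum_{i,j}a_{ij}(f_i-f_j)^2 .$$
For a vector $F\ge0$ let
$$S(F)=\int_0^\infty\max_{|f|\le F}\Phi(e^{-tL}f)\,dt,\qquad S=S(\underline1).$$
We call $S$ the *scale number*. For a fixed $f$ with $|f|\le\underline1$, the integral of $\Phi(e^{-tL}f)$ is at most $1/2$. Since the maximum is taken inside the integral, each time scale of the network can contribute separately to $S$.

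The *octave* $j\in\mathbb Z$ is the interval $[2^{-j},2^{1-j})$. It is *occupied* if it contains an eigenvalue of $L$, and $\Pi_j$ denotes its spectral projector. Let $N$ be the number of occupied octaves, and put
$$K=\min\{\ln n,N\},\qquad\beta_j=\max_{|f|\le\underline1}\|\Pi_jf\|^2 .$$

## 3. Average Error Analysis

### 3.1 Extremal System

To cover random delays later, fix $p\in(0,1]$ and let $B=pA^{\rm off}$ and $\eta=p\delta$. A *trajectory* is a solution of
$$x(k+1)=Ax(k)+g(k),\qquad g_i(k)=\sum_jb_{ij}\big(x_j(\tau_{ij}(k))-x_j(k)\big),\tag{2}$$
with stamps as in Assumption 2 and $x(k)=x(0)$ for $k<0$. For $p=1$ this is (1). The row and column sums of $B$ are at most $p\varepsilon$, and hence so is its operator norm for $\|\cdot\|$ and for $\|\cdot\|_1$.

The *extremal trajectory* from $f$ is defined by $u(k)=f$ for $k\le0$ and
$$u(k+1)=(A-B)u(k)+By(k),\qquad y(k)=\max_{0\le d\le D}u(k-d).\tag{3}$$

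**Lemma 1.** *Every trajectory with $x(0)\le f$ satisfies $x(k)\le u(k)$ for all $k$. Moreover, $u$ is itself a trajectory, with stamps $\tau_{ij}(k)=\tau_j(k)\ge0$ that are nondecreasing in $k$. Its perturbation satisfies $g(k)\ge0$, and*
$$\langle\underline1,u(T)-f\rangle=\sum_{k<T}\|g(k)\|_1 .\tag{4}$$

*Proof.* The comparison follows by induction, since $A-B$ and $B$ are nonnegative. Let $\tau_j(k)$ be the latest time in $[k-D,k]$ at which $u_j$ equals $y_j(k)$. It is nonnegative because $u$ is constant before time $0$. If $\tau_j(k+1)<\tau_j(k)$, both times would lie in both windows and so carry equal values. This contradicts the choice of $\tau_j(k+1)$. Finally, $g(k)=B(y(k)-u(k))\ge0$, and (4) holds because $A$ is doubly stochastic. ∎

**Remark 1 (Scalability).** For $p=1$, the limit $u^\star$ of (3) is exactly the largest value of $x^\star$ reachable from $x(0)=f$. The smallest value is obtained from $-f$. One recursion thus replaces a search over all mode sequences of the switched system.

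### 3.2 Scale Number

**Lemma 2.** *For every $F\ge0$ we have $\frac14\|F\|^2\le S(F)\le K\|F\|^2$. Also $S\le\sum_j\beta_j$.*

*Proof.* We have $\int_0^\infty\Phi(e^{-tL}f)\,dt=\frac12\|f-\langle\underline1,f\rangle\underline1\|^2$. If $f_i=\pm F_i$ with independent uniform signs, this has mean $\frac12(1-\frac1n)\|F\|^2$. The lower bound follows.

Next,
$$\Phi(e^{-tL}f)\le\sum_j2^{1-j}\exp(-2^{1-j}t)\,\|\Pi_jf\|^2,$$
and each coefficient has integral one. Hence $S(F)\le N\|F\|^2$ and $S\le\sum_j\beta_j$.

For $t>0$ the matrix $H=e^{-tL}$ is stochastic with positive entries. The Cauchy–Schwarz inequality and $2(a-b)^2/(a+b)\le(a-b)\ln(a/b)$ give, for $|f|\le F$,
$$\big((Hf)_i-(Hf)_j\big)^2\le2\sum_zF_z^2\frac{(H_{iz}-H_{jz})^2}{H_{iz}+H_{jz}}\le\sum_zF_z^2(H_{iz}-H_{jz})\ln\frac{H_{iz}}{H_{jz}} .$$
The entropy $h_z(t)=-\sum_iH_{iz}\ln H_{iz}$ increases from $0$ to $\ln n$, with
$$h_z'(t)=\frac12\sum_{i,j}a_{ij}(H_{iz}-H_{jz})\ln\frac{H_{iz}}{H_{jz}} .$$
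Therefore $\Phi(Hf)\le\frac1n\sum_zF_z^2h_z'(t)$. Integration gives $S(F)\le\|F\|^2\ln n$. ∎

The idea of controlling gradients by entropy increments comes from the study of harmonic functions on graphs; see [12].

### 3.3 Upper Bound

In Lemmas 3–5 we assume
$$a_{ii}\ge\tfrac14\ \text{ for all }i,\qquad\eta\le\tfrac18,\tag{5}$$
and $C$ may depend on an upper bound for $\delta$. If $p=1$ and $\delta\le\frac18$, then (5) holds and $C$ is absolute. Under (5), the eigenvalues of $L$ are at most $3/2$.

For a trajectory put $v(k)=x(k+1)-x(k)$. This equals $g(k)-Lx(k)$ for $k\ge0$ and vanishes for $k<0$. By (2),
$$|g(k)|\le B\sum_{l=1}^D|v(k-l)| .\tag{6}$$
Define
$$r(k)=\frac1D\sum_{l=1}^D\|v(k-l)\|^2,\qquad R(k)=\frac1D\sum_{l=1}^D(D+1-l)\|v(k-l)\|^2,$$
$$W(k)=\Phi(x(k))+\tfrac18R(k).$$
For $F\ge0$, let $\omega_F(m)$ be the supremum of $W(m)$ over all trajectories with $|x(0)|\le F$. Let $F_T$ be the entrywise maximum, over times $k\le T$, of the extremal trajectory from $F$. By Lemma 1, all these trajectories satisfy $|x(k)|\le F_T$ for $k\le T$.

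**Lemma 3.** *Under (5), every trajectory satisfies*
$$W(k)-W(k+1)\ge\tfrac1{16}\big(\|v(k)\|^2+r(k)\big).\tag{7}$$
*Moreover, $\sum_{m=0}^T\omega_F(m)\le C\,S(F_T)$ for all $F\ge0$ and $T\ge0$.*

*Proof.* We omit the argument $k$. By (6), $\|g\|^2\le\eta^2r\le r/64$. Hence
$$\Phi(x+v)-\Phi(x)=2\langle g-v,v\rangle+\Phi(v)\le-\tfrac14\|v\|^2+4\|g\|^2\le-\tfrac14\|v\|^2+\tfrac1{16}r .$$
Since $R(k+1)-R(k)=\|v\|^2-r$, inequality (7) follows. In particular, $\omega_F$ is nonincreasing.

Let $\psi(t)$ be the integrand of $S(F_T)$, which is nonincreasing in $t$. Take a trajectory with $|x(0)|\le F$ and a time $k\le T$. The inequality $\lambda\le\lambda e^{-2t\lambda}+2t\lambda^2$ gives $\Phi(x)\le\psi(t)+2t\|Lx\|^2$. Also $\|Lx\|^2\le2(\|v\|^2+r)$ and $R\le Dr$. With (7) we obtain
$$W(k)-\psi(t)\le(64t+2D)\big(W(k)-W(k+1)\big).$$
For $m\ge8D$ and $t=m/256$, the factor $64t+2D$ is at most $m/2$. Thus
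$$W(k+1)-\psi(t)\le(1-2/m)\big(W(k)-\psi(t)\big).$$
Iterating from $m$ to $2m\le T$ gives
$$\omega_F(2m)\le\psi(m/256)+\tfrac14\omega_F(m).$$

Let $\Omega$ be the sum of $m\,\omega_F(m)$ over those $m\in\{8D,16D,32D,\dots\}$ with $m\le T$. Over the same values, $\sum m\,\psi(m/256)\le512\,S(F_T)$ by monotonicity of $\psi$. So
$$\Omega\le8D\omega_F(0)+1024\,S(F_T)+\Omega/2 .$$
Finally, $\sum_{m\le T}\omega_F(m)\le8D\omega_F(0)+\Omega$, and $D\omega_F(0)\le2\delta\|F\|^2\le8\delta S(F_T)$ by Lemma 2. ∎

The functional $W$ is of the kind used for partially asynchronous gradient methods [1, Sec. 7.5], and the decay argument is in the style of Nash [13].

The next lemma is the main step. For ordered stamps, each increment of a state reaches each neighbor exactly once, as with the running sums of [5]. As a result, the adjoint of the increment dynamics is again a delayed averaging system, and Lemma 3 applies to it.

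**Lemma 4.** *Assume (5). Let $u$ be an extremal trajectory and $W$ its functional. For $F\ge0$ and $0\le k\le T$,*
$$\langle F,|Lu(T)|\rangle\le\sqrt{W(k)\,\omega_F(T-k)} .$$

*Proof.* For $l\ge0$ let $\alpha_j(l)=\min\{k:\tau_j(k)>l\}$ be the delivery time of the increment $v_j(l)$. Then $l+1\le\alpha_j(l)\le l+1+D$. Because $\tau_j$ is nondecreasing, $\alpha_j(l)=k+1$ holds exactly when $\tau_j(k)\le l<\tau_j(k+1)$. Taking differences in (3) gives
$$v_i(k+1)=\big((A-B)v(k)\big)_i+\sum_jb_{ij}\sum_{l:\,\alpha_j(l)=k+1}v_j(l).\tag{8}$$

Put $\phi(l)=-F\operatorname{sign}(Lu(T))$ for $l\ge T$. For $0\le l<T$ define, backwards in time,
$$\phi_j(l)=\big((A-B)\phi(l+1)\big)_j+\sum_ib_{ji}\,\phi_i(\alpha_j(l)).\tag{9}$$
By the bounds on $\alpha_j$, the sequence $\tilde x(m)=\phi(T-m)$, $m\le T$, is an initial segment of a trajectory with $|\tilde x(0)|\le F$. We mark its quantities with a tilde.

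Consider the pairing
$$\Lambda(k)=\langle\phi(k),v(k)\rangle+\frac1n\sum_{i,j}b_{ij}\sum_{l=\tau_j(k)}^{k-1}\phi_i(\alpha_j(l))\,v_j(l).$$
For $0\le k<T$, insert (9) into $\Lambda(k)$ and (8) into $\Lambda(k+1)$. By the symmetry of $A$ and $B$, both become
$$\langle\phi(k+1),(A-B)v(k)\rangle+\frac1n\sum_{i,j}b_{ij}\sum_{l=\tau_j(k)}^{k}\phi_i(\alpha_j(l))\,v_j(l).$$
So $\Lambda$ is constant on $[0,T]$.

Using $v=g-Lu$ and $g_i(k)=-\sum_jb_{ij}\sum_{l=\tau_j(k)}^{k-1}v_j(l)$, we can write
$$\Lambda(k)=-\langle\phi(k),Lu(k)\rangle+\frac1n\sum_{i,j}b_{ij}\sum_{l=\tau_j(k)}^{k-1}\big(\phi_i(\alpha_j(l))-\phi_i(k)\big)v_j(l).\tag{10}$$
In this sum, $l=k-a$ with $1\le a\le D$, and $k<\alpha_j(l)\le k+D+1-a$. At $k=T$ the sum therefore vanishes, so $\Lambda(T)=\langle F,|Lu(T)|\rangle$.

For general $k$, the second term of (10) is at most
$$p\varepsilon\sum_{\substack{a,b\ge1\\a+b\le D+1}}\|v(k-a)\|\,\|\tilde v(T-k-b)\|\le\eta\sqrt{R(k)\tilde R(T-k)}$$
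by Cauchy–Schwarz. The first term is at most $\sqrt{\Phi(u(k))\,\Phi(\tilde x(T-k))}$. As $\eta\le\frac18$, Cauchy–Schwarz once more gives $\Lambda(k)\le\sqrt{W(k)\tilde W(T-k)}$. ∎

Let $M_T\ge1$ be the least number such that $\|F_T\|\le M_T\|F\|$ for all $F\ge0$. We use the dominated ergodic theorem [14, Sec. 1.6]: for a doubly stochastic $A$ and $h\ge0$,
$$\Big\|\sup_{m\ge0}\frac1{m+1}\sum_{k=0}^mA^kh\Big\|\le2\|h\| .\tag{11}$$

**Lemma 5.** *Assume (5). For the extremal trajectory $u$ from $f$ and $T\ge0$, put*
$$G=\sum_{k<T}g(k),\qquad\Sigma=\sum_{k<T}W(k),\qquad U=\max_{k\le T}|u(k)| .$$
*Then:*

(a) $\|G\|_1\le C\eta\sqrt{S\Sigma}$ *and* $\|G\|\le C\eta M_T\sqrt{K\Sigma}$;

(b) $\Sigma\le C\|f\|^2+2\langle G,U+AU\rangle$;

(c) $\|U\|\le2\|f\|+2\|G\|+4\sqrt\Sigma$.

*Proof.* (a) Let $V=\sum_{t<T}|Lu(t)|$. Apply Lemma 4 at each time $t<T$ with $k=\lfloor t/2\rfloor$, and sum. By Cauchy–Schwarz and Lemma 3,
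$$\langle F,V\rangle\le2\Big(\Sigma\sum_{m\le T}\omega_F(m)\Big)^{1/2}\le C\sqrt{\Sigma\,S(F_T)} .$$
The choice $F=\underline1$ gives $\|V\|_1\le C\sqrt{S\Sigma}$. The choice $F=V$, with Lemma 2, gives $\|V\|\le CM_T\sqrt{K\Sigma}$. Summing (6) gives $0\le G\le DB(V+G)$. In either norm, the norm of $G$ is therefore at most $2\eta$ times that of $V$.

(b) We have $\|u\|^2-\|Au\|^2\ge\frac12\Phi(u)$ and
$$\|u(k+1)\|^2-\|Au(k)\|^2=\langle g(k),u(k+1)+Au(k)\rangle .$$
Summation gives $\frac12\sum_{k<T}\Phi(u(k))\le\|f\|^2+\langle G,U+AU\rangle$. By (7),
$$\sum_kR(k)\le D\sum_kr(k)\le16DW(0)\le32\delta\|f\|^2 .$$

(c) Following Stein [15], write for $m\le T$
$$u(m)=\frac1{m+1}\sum_{k=0}^mu(k)+\frac1{m+1}\sum_{k<m}(k+1)v(k).$$
Since $|u(k)|\le A^k|f|+\sum_{l<k}A^{k-1-l}g(l)$, the first term is at most $\frac1{m+1}\sum_{k\le m}A^k(|f|+G)$ in absolute value, and (11) applies. The second term is entrywise at most $\big(\sum_{k<T}(k+1)v(k)^2\big)^{1/2}$ in absolute value. By (7), the squared norm of this vector is at most
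$$16\sum_{k<T}(k+1)\big(W(k)-W(k+1)\big)\le16\Sigma .$$
Adding the two bounds proves (c). ∎

**Theorem 1.** *There are absolute constants $C,c_0>0$ such that system (1), under Assumptions 1–2, has the following properties.*

(a) $e_\infty\le C\delta\sqrt S\le C\delta\sqrt{\min\{\ln n,N\}}$.

(b) *If $\delta\sqrt{\min\{\ln n,N\}}\le c_0$, then $e_2\le C\delta\sqrt S$.*

*Proof.* By Lemma 1 and a change of sign, it suffices to bound $\langle\underline1,u(T)-f\rangle=\|G\|_1$ uniformly in $T$.

(a) Assume (5) and $\|f\|_\infty\le1$. Then $U\le\underline1$, so (4) gives $\|G\|_1\le2$. Lemma 5(b) now gives $\Sigma\le C$, and Lemma 5(a) gives
$$\langle\underline1,u(T)-f\rangle\le C\eta\sqrt S .\tag{12}$$
With $p=1$, this proves the claim for $\delta\le\frac18$. For larger $\delta$ it follows from $e_\infty\le2$ and $S\ge\frac14$.

(b) Take $p=1$ and $s=\delta\sqrt K$. Since $K\ge\ln2$, a small $c_0$ ensures $\delta\le\frac18$.

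Suppose first that $sM_T^2\le1$, and let $\|f\|=1$. Then $\|U\|\le M_T$, and Lemma 5(a) gives $\|G\|\le C\sqrt\Sigma/M_T$. Lemma 5(b) then gives $\Sigma\le C+C\sqrt\Sigma$, so $\Sigma\le C$ and $\|G\|\le C$. By Lemma 5(c), $\|U\|\le C_1$ for an absolute constant $C_1\ge1$. Applied to all $f\ge0$, this shows
$$sM_T^2\le1\quad\Longrightarrow\quad M_T\le C_1 .$$
Now $M_0=1$, and $F_{T+1}\le F+AF_T$ gives $M_{T+1}\le M_T+1$. If $c_0\le(C_1+1)^{-2}$, induction yields $M_T\le C_1$ for all $T$.

Hence $\Sigma\le C\|f\|^2$ for all $f$ and $T$, and Lemma 5(a) gives $\|G\|_1\le C\delta\sqrt S\,\|f\|$. Subtracting $\bar x$ from all initial values completes the proof. ∎

**Remark 2 (Required information).** The bound $C\delta\sqrt{\ln n}\,\|x(0)\|_\infty$ uses only $n$, $D$, the smallest diagonal element and the largest absolute initial value. Like the bound in [6], it needs no other knowledge of the topology or the data. The constants have not been optimized.

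**Remark 3 (Path length).** Square-root-logarithmic factors also occur in the path length of delay-free gradient flows. For quadratic objectives in dimension $n$ with condition number $\kappa$, the worst Euclidean length has order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$ [16]. That estimate gives only $\sqrt n$ when the weights are unrestricted, and it does not cover delays.

Theorem 1 is informative when $\delta\sqrt S$ is small. The same proof handles large weights if late messages are rare.

**Corollary 1.** *Suppose that $a_{ii}\ge\frac14$ for all $i$ and that $x(0)$ is deterministic. Let the arrays $(\tau_{ij}(k))_{i,j}$ be independent for different $k$, with laws that may vary over links and time, and suppose that $\mathbb P(\tau_{ij}(k)\ne k)\le p$ for all $i,j,k$. Then*
$$|\mathbb E[x^\star]-\bar x|\le C_D\,p\sqrt S\,\|x(0)\|_\infty,$$
*where $C_D$ depends only on $D$.*

*Proof.* Let $m(k)=\mathbb E\,x(k)$. By independence,
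$$m(k+1)\le(A-B)m(k)+B\max_{0\le d\le D}m(k-d).$$
So $m(k)\le u(k)$, where $u$ starts from $x(0)$. If $p\delta\le\frac18$, apply (12) with $\delta\le D$ and let $T\to\infty$, using bounded convergence. Then repeat with $-x(0)$. If $p\delta>\frac18$, the claim follows from $e_\infty\le2$ and $S\ge\frac14$. ∎

### 3.4 Lower Bound

We now turn to identical diagonal elements, the case that is unbiased under i.i.d. delays [6]. Until Theorem 3, let $p=1$, $a_{ii}=1-\varepsilon$ for all $i$, and $\delta\le1$. Then $A^{\rm off}=\varepsilon I-L$.

Define symmetric stochastic matrices by $P_m=I$ for $m\le0$ and
$$P_{m+1}=(1-\varepsilon)P_m+A^{\rm off}P_{m-D},\qquad m\ge0 .$$
The matrix $P_m$ describes $m$ steps with maximal delays. It is a polynomial in $L$. For any such polynomial $P$, we write $P(\lambda)$ for its value at $\lambda$.

**Lemma 6.** *For $m\ge0$ let $d_m=P_m(\lambda)-(1-\lambda)^m$. Then $|d_m|\le4\delta$ for $0\le\lambda\le2\varepsilon$, and $d_m\ge0$ for $0\le\lambda\le\varepsilon$. If $\lambda\le\varepsilon/2$ and $1\le m\lambda\le2$, then $(1-\lambda)^m\ge\frac1{16}$ and $d_m\ge\delta/200$.*

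*Proof.* Abbreviate $P_m(\lambda)$ to $P_m$. The recursion gives
$$d_m=(\varepsilon-\lambda)\sum_{k=0}^{m-1}(1-\lambda)^{m-1-k}(P_{k-D}-P_k).\tag{13}$$

Let $\lambda\le\varepsilon$. The coefficients of the recursion are nonnegative, so induction shows that $P_m\in[0,1]$ is nonincreasing in $m$. Also
$$\sum_{k=0}^{m-1}(P_{k-D}-P_k)=\sum_{k=m-D}^{m-1}(1-P_k).$$
Hence
$$0\le(\varepsilon-\lambda)(1-\lambda)^mD(1-P_{m-D})\le d_m\le\delta(1-P_m).$$
The last inequality implies $1-P_m\ge\frac12\big(1-(1-\lambda)^m\big)$ for all $m\ge0$. If $\lambda\le\varepsilon/2$ and $1\le m\lambda\le2$, then $(1-\lambda)^m\ge4^{-m\lambda}\ge\frac1{16}$ and $(m-D)\lambda\ge\frac12$. So $d_m\ge\delta(1-e^{-1/2})/64\ge\delta/200$.

Let $\varepsilon<\lambda\le2\varepsilon$. Induction gives $|P_m|\le1$, which settles the case $\delta\ge\frac12$. Otherwise $\lambda<1$ and $|P_{k+1}-P_k|\le2\varepsilon$, so (13) gives $|d_m|\le2\delta\varepsilon/\lambda\le2\delta$. ∎

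Let $\mathcal J$ be the set of occupied octaves with $2^{1-j}\le\varepsilon/2$. It omits at most three occupied octaves. For $j\in\mathcal J$ put
$$X_j=\tfrac12\big(P_{2^j}+A^{2^j}\big),\qquad Q_j=\tfrac12\big(P_{2^j}-A^{2^j}\big).$$
Symbols such as $X_{<j}$, $X_{\le j}$ and $X_{(j,l)}$ denote the product of the $X_i$ over the indicated indices $i\in\mathcal J$. The $X_j$ are symmetric and stochastic, and $|Q_j|\le X_j$ entrywise. By Lemma 6,
$$\|Q_j\|\le2\delta,\qquad Q_j(\lambda)X_{<j}(\lambda)\ge c\delta\quad\text{for }\lambda\text{ in octave }j.\tag{14}$$

Given vectors $s_j\in\{-1,1\}^n$, let
$$Z_j=X_j+\operatorname{Diag}(s_j)\,Q_j .$$
Each row of $Z_j$ is the corresponding row of $P_{2^j}$ or of $A^{2^j}$. Let $Z$ be the product of the $Z_j$, with larger indices on the left, and put $\rho=Z^T\underline1$. This is a matrix analogue of a Riesz product. We have $\rho\ge0$ and $\langle\underline1,\rho\rangle=1$.

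**Lemma 7.** *For every $f$ and every choice of the $s_j$, the extremal trajectory from $f$ has limit $u^\star\ge\langle\rho,f\rangle$.*

*Proof.* Fix $k_0\ge0$. For $k\ge k_0$ we have both $y(k)\ge u(k)$ and $y(k)\ge u(\max\{k_0,k-D\})$. Induction gives $u(k_0+m)\ge A^mu(k_0)$ and $u(k_0+m)\ge P_mu(k_0)$. Therefore $u(k_0+2^j)\ge Z_ju(k_0)$. Chaining these inequalities gives $u(T)\ge Zf$ for $T=\sum_{j\in\mathcal J}2^j$. By (4), $u^\star\ge\langle\underline1,u(T)\rangle$. ∎

**Theorem 2.** *Under Assumptions 1–2, suppose that the diagonal elements of $A$ are identical and $\delta\le1$. Then $e_\infty\ge\delta/7$ and $e_2\ge c\delta\sqrt S$. Consequently, if also $\delta\sqrt{\min\{\ln n,N\}}\le c_0$, then*
$$e_2\asymp\delta\sqrt S .$$

*Proof.* With constant delays $\tau_{ij}(k)=k-D_j$, the quantity $\sum_j\big(x_j(k)+\varepsilon\sum_{l=1}^{D_j}x_j(k-l)\big)$ is conserved. This gives the known formula (cf. [9])
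$$x^\star=\frac{\sum_j(1+\varepsilon D_j)x_j(0)}{\sum_j(1+\varepsilon D_j)} .\tag{15}$$
Take $x_j(0)=1$ and $D_j=D$ on a fraction $\vartheta=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$ of the nodes. Take $x_j(0)=0$ and $D_j=0$ elsewhere. The error is $\delta\vartheta(1-\vartheta)/(1+\delta\vartheta)\ge\delta/7$. This proves the first claim, and also the second when $S\le6$.

Let $S>6$. Since $\beta_j\le1$, Lemma 2 gives $\sum_{j\in\mathcal J}\beta_j\ge S/2$. By convexity, $\beta_j$ is attained at some $f_j\in\{-1,1\}^n$. Put $s_j=\xi_jf_j$, where the $\xi_j$ are independent uniform signs. Then
$$\mathbb EZ_j=X_j,\qquad\mathbb E[\xi_j(\rho-\underline1)]=X_{<j}Q_jf_j .$$
Bessel's inequality and (14) give
$$\mathbb E\|\rho-\underline1\|^2\ge\sum_{j\in\mathcal J}\|X_{<j}Q_jf_j\|^2\ge c\delta^2\sum_{j\in\mathcal J}\beta_j\ge c\delta^2S .$$
Fix signs for which $\|\rho-\underline1\|^2$ is at least its mean, and take $f=\rho-\underline1$. Its average is zero, and Lemma 7 gives $u^\star\ge\|f\|^2$. Hence $e_2\ge\|f\|\ge c\delta\sqrt S$. The last claim follows from Theorem 1(b). ∎

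A network is *walk-regular* if every power of $A$ has identical diagonal elements. This holds whenever the weights are invariant under a transitive group of permutations of the nodes.

**Theorem 3.** *Under Assumptions 1–2, let the network be walk-regular. For every $\delta$,*
$$e_\infty\asymp\min\{1,\delta\sqrt N\}.$$
*Moreover, with $\delta_1=\min\{\delta,1\}$, there are initial values $x(0)\in\{0,1\}^n$ and time stamps such that*
$$\bar x\le3\exp(-c\delta_1^2N),\qquad x^\star\ge1-\frac C{\delta_1^2N} .\tag{16}$$

*Proof.* The upper bound on $e_\infty$ is Theorem 1(a). For the other claims we may assume $\delta\le1$: otherwise we use only delays up to $\lfloor1/\varepsilon\rfloor$, which places $\delta$ in $(\frac12,1]$. If $N\le6$, the lower bound follows from Theorem 2, and (16) holds with $x(0)=0$ and $C\ge6$. So assume $N>6$, which gives $|\mathcal J|\ge N/2$.

*Step 1: random eigenvectors.* For each $j\in\mathcal J$ choose an eigenvalue $\lambda_j$ in octave $j$. Its eigenprojector is a polynomial in $A$, so it has a constant diagonal. Let $\Theta_j$ be the multiple of this projector with unit diagonal. Let the $\zeta_j$ be independent centered Gaussian vectors with covariances $\Theta_j$, and take $s_j=\operatorname{sign}\zeta_j$. With $\gamma=\sqrt{2/\pi}$,
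$$\mathbb EZ_j=X_j,\qquad\mathbb E[s_j\zeta_j^T]=\gamma\Theta_j .$$
Averaging over the other Gaussian vectors replaces each of their factors $Z_i$ by $X_i$. Hence
$$\mu_j:=\mathbb E\langle\rho,\zeta_j\rangle=\mathbb E\langle s_j,Q_jX_{<j}\zeta_j\rangle=\gamma Q_j(\lambda_j)X_{<j}(\lambda_j)\in[c\delta,1].$$
In the same way, $\mathbb E\langle\rho,\zeta_j^2\rangle=1$, because the term containing $s_j$ is odd in $\zeta_j$.

*Step 2: different octaves are almost uncorrelated.* Let $j<l$ belong to $\mathcal J$. The matrix $Y=\mathbb E[Z_jX_{<j}\operatorname{Diag}(\zeta_j)]$ has entries
$$Y_{ab}=\gamma\,(Q_jX_{<j})_{ab}\,(\Theta_j)_{ab}.$$
Its row sums equal $\mu_j$, and $|Y|\le X_{\le j}$ entrywise.

Put $\theta=X_{\le j}(\lambda_l)$. By Lemma 6, $\theta\ge(1-\lambda_l)^{2^{j+1}}$, so $\theta\ge\frac1{16}$ and $1-\theta\le2^{j+2-l}$. Averaging over $\zeta_l$ last, we find
$$\mathbb E\langle\rho,\zeta_j\zeta_l\rangle=\mathbb E\langle s_l,Q_lX_{(j,l)}Y\zeta_l\rangle=\frac{\mu_l}{\theta}\cdot\frac1n\operatorname{tr}(\Theta_lY).$$
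The entries of $\Theta_l$ are at most one, so
$$\Big|\frac1n\operatorname{tr}(\Theta_lY)-\mu_j\Big|\le\frac1n\sum_{a,b}(X_{\le j})_{ab}\big(1-(\Theta_l)_{ab}\big)=1-\theta .$$
It follows that
$$\big|\mathbb E\langle\rho,\zeta_j\zeta_l\rangle-\mu_j\mu_l\big|\le C\,2^{j-l}.$$

*Step 3: proof of (16).* Let
$$\Gamma=|\mathcal J|^{-1/2}\sum_j\zeta_j,\qquad\mu=|\mathcal J|^{-1/2}\sum_j\mu_j\ge c\delta\sqrt N .$$
Each entry of $\Gamma$ is standard normal. Now draw the $\zeta_j$, and then draw a node $a$ with probability $\rho_a/n$. By Steps 1 and 2, the random variable $\Gamma_a$ has mean $\mu$ and variance at most $C$.

Let $f$ be the indicator of the set of nodes where $\Gamma\ge\mu/2$. The Gaussian tail bound and Chebyshev's inequality give
$$\mathbb E\langle\underline1,f\rangle\le e^{-\mu^2/8},\qquad\mathbb E\big[1-\langle\rho,f\rangle\big]\le C/\mu^2 .$$
By Markov's inequality, there is a realization in which both quantities are at most three times these bounds. Lemmas 1 and 7 then give (16).

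*Step 4: the lower bound on $e_\infty$.* If $\delta\sqrt N$ exceeds a large absolute constant, (16) gives $e_\infty\ge\frac12$. Suppose that it does not.

For a fixed vector $h$ we have $Z_j^Th=X_jh+Q_j(s_jh)$ and $\mathbb Es_j=0$. So (14) gives $\mathbb E\|Z_j^Th\|^2\le(1+4\delta^2)\|h\|^2$. By independence,
$$\mathbb E\|\rho-\underline1\|^2\le(1+4\delta^2)^N-1\le C\delta^2N .$$
Let $f$ now be $\Gamma$ truncated to $[-b,b]$. For a large absolute constant $b$,
$$\mathbb E\langle\rho-\underline1,f\rangle\ge\mu-C\delta\sqrt N\,\big(\mathbb E\|\Gamma-f\|^2\big)^{1/2}\ge\mu/2 .$$
Some realization achieves this bound, and Lemma 7 gives $e_\infty\ge\mu/(2b)\ge c\delta\sqrt N$. ∎

**Remark 4 (Singular limits).** Statement (16) is a network counterpart of the singular transition probabilities of diffusions with time-dependent coefficients [17]. Related localization results for controlled random walks on $\mathbb Z$ appear in [18].

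## 4. Examples

The following networks have diagonal $1-\varepsilon$ and equal weights on all links. They are walk-regular, so Theorem 3 applies. The orders are stated for large $n$.

| Network | Nonzero eigenvalues of $L$ | Order of $N$ | Order of $e_\infty$ |
|---|---|---|---|
| Complete graph | $\varepsilon n/(n-1)$ | $1$ | $\min\{1,\delta\}$ |
| Hypercube, $n=2^d$ | $2\varepsilon r/d$, $1\le r\le d$ | $\ln\ln n$ | $\min\{1,\delta\sqrt{\ln\ln n}\}$ |
| Ring | $2\varepsilon\sin^2(\pi r/n)$, $1\le r\le n/2$ | $\ln n$ | $\min\{1,\delta\sqrt{\ln n}\}$ |

For the ring, consecutive eigenvalues differ by a factor of at most four, and the largest and smallest differ by a factor of order $n^2$. This gives $N\asymp\ln n$. The factor $\sqrt{\ln n}$ in Theorem 1 therefore cannot be improved. To guarantee a small relative error $\kappa$ on a ring, it is necessary and sufficient, up to constants, that $\varepsilon\le\kappa/(D\sqrt{\ln n})$. In contrast, any network whose spectral gap is at least a fixed multiple of $\varepsilon$ has bounded $N$, and hence $e_\infty=O(\delta)$.

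The identical-diagonal example in [6] is the six-node ring with weights $1/3$ and $x(0)=[1,1,1,0,0,0]^T$. Its expected limit under i.i.d. delays is $1/2$. By (15), delaying the first three senders by one step gives $5/8$. For the same weights on $n$ nodes and $D=1$, Theorem 3 provides binary data and delays with
$$\bar x\le3n^{-c},\qquad x^\star\ge1-C/\ln n .$$
So a design with zero bias under i.i.d. delays can have asymptotically the largest possible error under other delays.

The last example shows that symmetry is needed in Theorem 1.

**Proposition 1.** *Let $n\ge4$, $D=1$, $0<\varepsilon\le\frac12$, and let $(Ax)_j=(1-\varepsilon)x_j+\varepsilon x_{j+1}$ with indices modulo $n$. This matrix is doubly stochastic, and $e_\infty\ge\min\{1/8,\ \varepsilon n/240\}$.*

*Proof.* Lemma 1 does not use symmetry. Let $\theta=2\pi/n$, and let $u$ be the extremal trajectory from $f_j=\cos\theta j$, with $p=1$. By (4), $u^\star=\sum_k\|g(k)\|_1$. We may assume $u^\star\le\frac18$.

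Write $\hat h=\frac1n\sum_jh_je^{-\mathrm i\theta j}$. Then $\hat u(0)=\frac12$ and
$$\hat u(k+1)=z\hat u(k)+\hat g(k),\qquad z=1-\varepsilon+\varepsilon e^{\mathrm i\theta}.$$
Here $1-\varepsilon\theta^2/2\le|z|\le1$ and $|z-1|\ge4\varepsilon/n$. For $0\le k\le1/(\varepsilon\theta^2)$ it follows that $|\hat u(k)|\ge\frac14-u^\star\ge\frac18$, and so
$$\|v(k)\|_1\ge\frac{\varepsilon}{2n}-\|g(k)\|_1 .$$
Since $g(k+1)=B\max\{-v(k),0\}$ and $\langle\underline1,v(k)\rangle=\|g(k)\|_1$, we have
$$\|g(k+1)\|_1=\tfrac\varepsilon2\big(\|v(k)\|_1-\|g(k)\|_1\big).$$
Summing over these $k$ gives $u^\star\ge\frac\varepsilon2\big(\frac n{8\pi^2}-2u^\star\big)$. Therefore $u^\star\ge\varepsilon n/(24\pi^2)$. ∎

With $\varepsilon=1/n$, the error on this directed ring stays bounded away from zero although $\delta\sqrt{\ln n}\to0$.

## 5. Conclusion

For fixed symmetric weights and arbitrary bounded delays, the error of uncorrected averaging is at most $C\delta\sqrt S\,\|x(0)\|_\infty$, where the scale number $S$ never exceeds $\ln n$. For identical diagonal elements and small $\delta\sqrt{\ln n}$, the worst error relative to the initial standard deviation has exact order $\delta\sqrt S$. On walk-regular networks, the worst relative error tends to zero exactly when $\delta\sqrt N\to0$, and the output can be completely wrong when $\min\{\delta,1\}\sqrt N\to\infty$. The exact order of $e_\infty$ on networks that are not walk-regular, matching lower bounds for unequal diagonal elements, and the best constants remain open.
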